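# Test of symmetry about an unknown mirror: a two-stage design whose rate exponent does not depend on the dimension

Claude

*Autonomous unpublished manuscript*

*Abstract.* A regression function of Hölder regularity $\beta>1$ on the unit ball of $\mathbf R^d$, $d\ge2$, is observed at $n$ points chosen by the statistician. We test whether it is symmetric about some hyperplane through the origin. Rates refer to the squared $L_2$ separation and hold up to logarithmic factors, with $d$ fixed. If the points are chosen in advance, at random or not, the minimax rate is $n^{-4\beta/(4\beta+d-1)}$. For $d=2,3$ no sequential design does better. Yet two stages of sampling give the rate $n^{-2\beta/(2\beta+3)}$ in every dimension, which is a polynomial gain for $d\ge8$. No number smaller than 2 can replace 3 here for all $d$, even with fully sequential designs. The upper bounds require noise of finite variance, and the lower bounds are for Gaussian noise.

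*Key words and phrases:* minimax hypothesis testing, reflection symmetry, sequential design, Hölder class, Solovay–Kitaev theorem.

## 1. Introduction

The choice of design for testing symmetry about an unknown mirror does not seem to have been studied. Leblanc and Lepski [12] test the hypothesis $f(x)=f(-x)$ on $[-1,1]$ from an i.i.d. design and obtain the squared separation rate $n^{-4\beta/(4\beta+1)}$. This is Ingster's rate [10], whose analogue for sufficiently smooth functions of $d$ variables is $n^{-4\beta/(4\beta+d)}$ [9]. Tests for symmetries of images are given in [2], and a consistent test for an unknown mirror of a distribution is given in [3]. Collier [4] shows that an unknown shift between two curves costs at most a logarithmic factor. None of these works optimizes the design.

On the unit ball of $\mathbf R^d$, the hypothesis of [12] becomes

$$H_0:\ f=f\circ\tau_u\ \text{ for some unit vector }u,\qquad \tau_ux=x-2\langle x,u\rangle u .$$

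For $d=1$ there is only one mirror, and one would place the observations in mirror pairs. For $d\ge2$ one does not know which points form a pair. Can a good design still help, and must its rate deteriorate with the dimension?

To state the answer, write rates in the form

$$r_{n,\kappa}=n^{-2\beta/(2\beta+\kappa)},$$

so that the classical rate has $\kappa=d/2$. For Gaussian noise and up to logarithmic factors, we obtain the following values.

| Designs | Dimension | Minimax value of $\kappa$ |
|---|---|---|
| one-stage | $d\ge2$ | $(d-1)/2$ |
| sequential | $d=2,3$ | $(d-1)/2$ |
| two-stage or sequential | $d\ge4$ | between $\max\{1,\frac{2(d-1)}{d+3}\}$ and $\min\{3,\frac{d-1}2\}$ |

The main result is the bound $\kappa\le3$. Thus the exponent of the best one-stage rate tends to zero as $d$ grows, while one round of feedback keeps it bounded away from zero. No identifiability or nondegeneracy condition is imposed on the mirror. We do not determine the exact sequential exponent for $d\ge4$. Our constants depend on $d$, and our tests involve an exhaustive search.

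The mechanism is as follows. A mirror leaves two traces on the squared derivatives of $f$: their averages are symmetric, and the normal derivative vanishes on the mirror. Both traces can be estimated for all mirrors at once, at a Monte Carlo rate. They do not prove symmetry, but few essentially different mirrors can show both. Indeed, three nearby mirrors in general position quickly generate a fine net in a copy of $SO(3)$. The vanishing then spreads along the orbits of this group and forces $f$ to be almost invariant under it. The first stage therefore produces a short list of mirrors, which the second stage checks.

Several ingredients come from elsewhere. Our lower bounds and the one-stage test rest on a birthday phenomenon, known from testing concatenations of two palindromes [1]. Queries of gradients give dimension-free tests of a different property in [7]. Our estimator of norms combines multilevel Monte Carlo [8] with medians of means; a similar balance between the number of sites and the number of replications appears in [11]. The fast generation of rotations is the Solovay–Kitaev theorem [6], and the covering argument in Section 5.4 follows an idea of Mattila and Vuorinen [14].

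Section 2 describes the model and the tests, and Section 3 states the results. Section 4 deduces them from six propositions, which are proved in the Appendix.

## 2. Problem statement and test procedure

Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbf R^d$, and let $\nu$ be the uniform law on $\mathbb S$. For functions on $\mathbb B$, $\|\cdot\|$ is the $L_2$ norm for the uniform law. For matrices it is the operator norm. We observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i\in\mathbb B,\quad i=1,\dots,n, \tag{1}$$

with i.i.d. centered errors. The statistician also has an auxiliary random element $\omega$, independent of the errors. A design is called

- *sequential* if each $X_i$ is a function of $\omega,Y_1,\dots,Y_{i-1}$;
- *one-stage* if each $X_i$ is a function of $\omega$ alone;
- *two-stage* if the first $n_1$ points are functions of $\omega$, and the others are functions of $\omega,Y_1,\dots,Y_{n_1}$.

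Deterministic and i.i.d. designs are one-stage.

Let $\beta>1$ and let $p$ be the integer with $p<\beta\le p+1$. The class $\Sigma(L,\beta,M)$ consists of the functions on $\mathbb B$ that are bounded by $M$ and whose partial derivatives of order $p$ are $(\beta-p)$-Hölder with constant $L$. These functions are uniformly Lipschitz. Put $D(u)=\|f-f\circ\tau_u\|$. The null hypothesis and the alternative are

$$\Omega_0=\{f\in\Sigma(L,\beta,M):\min_uD(u)=0\},\qquad \Omega_1(r)=\{f\in\Sigma(L,\beta,M):\min_uD(u)^2\ge r\}.$$

The quality of a design and a test is measured by

$$\mathcal R_n(r)=\sup_{f\in\Omega_0}\mathbf P_f\{\text{reject}\}+\sup_{f\in\Omega_1(r)}\mathbf P_f\{\text{accept}\}.$$

The letters $c,C$ denote positive constants depending only on $d,\beta,L,M$ and the noise level. Throughout, $n$ is large.

**Common ingredients.** Take $\kappa=(d-1)/2$ for the one-stage test and $\kappa=3$ for the two-stage test. With a small constant $c_0$, put

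$$N=\big\lfloor c_0(n/\ln^3n)^{1/(2\beta+\kappa)}\big\rfloor,\qquad h=\frac1{2N},\qquad \rho=N^{-\beta}. \tag{2}$$

Fix a $1/n$-net $\mathcal U$ of $\mathbb S$. All our nets have cardinality at most $n^C$.

Fix nodes $z_k\in\mathbb B$ that are unisolvent for polynomials of degree at most $p$. For $y\in\mathbb B$, let $\hat f_y$ be the polynomial interpolating one observation at each point $(1-h)y+hz_k$. The Lagrange weights are bounded within distance $2h$ of $y$, so Taylor's formula gives

$$|\mathbf E\hat f_y(y')-f(y')|\le C\rho,\quad \mathbf E\hat f_y(y')^2\le C\qquad (y'\in\mathbb B,\ |y'-y|\le2h). \tag{3}$$

A *probe* consists of a random element $\zeta$, drawn by the statistician, and a sampling rule. Given $\zeta$, the rule takes a fixed number of observations without feedback and returns a vector $(V_\gamma)_{\gamma\in\Gamma}$. It may be replicated independently with the same $\zeta$. The *targets* of the probe are the numbers

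$$\big\{\mathbf E\,[\mathbf E(V_\gamma\mid\zeta)]^2\big\}^{1/2},\qquad\gamma\in\Gamma .$$

We always estimate them by the method of Proposition 1 below.

**The one-stage test.** Let $k=\lceil N^{(d-1)/2}\rceil$. The element $\zeta$ consists of a radius $s$, distributed as the norm of a uniform point of $\mathbb B$, and independent points $x_1,\dots,x_k,y_1,\dots,y_k$ with law $\nu$. A replicate takes a response $Y(sx_i)$ at each $sx_i$ and builds each $\hat f_{sy_j}$.

For $u\in\mathcal U$, let $(i,j)$ be the first pair with $|\tau_ux_i-y_j|\le2h$, and put

$$V_u=Y(sx_i)-\hat f_{sy_j}(s\tau_ux_i).$$

Put $V_u=0$ if there is no such pair. Estimate the targets with accuracy $\rho$. Accept $H_0$ if some estimate is at most $C_0\rho$, where $C_0$ is a large constant.

**The two-stage test** ($d\ge3$). There is a polynomial $K$ of degree at most $N$ such that, for every $e\in\mathbb S$ and every polynomial $P$ of degree at most $N/2$,

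$$\int|K(\langle e,y\rangle)|\,\nu(dy)\le C,\qquad \int K(\langle e,y\rangle)P(y)\,\nu(dy)=P(e); \tag{4}$$

see [5, Section 2.6]. With $\bar x=x/|x|$, put

$$F(x)=\int K(\langle\bar x,y\rangle)\,f(|x|y)\,\nu(dy).$$

A *frame* is an orthonormal pair $w=(u,v)$. An orthogonal map $g$ acts by $gw=(gu,gv)$. A frame defines an angle $\varphi$ through

$$x=t(v\cos\varphi+u\sin\varphi)+z,\qquad t\ge0,\quad z\perp u,v .$$

Let $\partial_w$ denote differentiation in $\varphi$, and define

$$R(w)=\big\|\mathbb I_{\{|\varphi|\le h\}}\,\partial_wF\big\|. \tag{5}$$

This measures the derivative across the mirror $u^\perp$ in a thin wedge. For linearly independent $u,u'$, let $R^*(u,u')$ be the maximum of $R$ over all frames of their plane. For unit vectors put $\theta(u,u')=\arccos|\langle u,u'\rangle|$.

*First stage.* Put $\delta=\rho/\sqrt N$. Lemma 1 provides a probe whose targets are the numbers $R(w)$. Estimate them with accuracy $\delta/2$ on a $1/n$-net of frames, and extend the estimate $\hat R$ to all frames by nearest neighbors. Define $\hat R^*$ from $\hat R$ as above. Call $u\in\mathcal U$ *admissible* if

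$$|\hat R(\tau_uw)-\hat R(w)|\le3\delta\quad\text{for all frames }w, \tag{6}$$

$$\hat R(u,v)\le\tfrac12\hat R^*(u,v)+3\delta\quad\text{for all unit }v\perp u. \tag{7}$$

Choose greedily a maximal list $\mathcal L$ of admissible vectors in which any two distinct members satisfy

$$\theta(u,u')>h\qquad\text{and}\qquad\theta(u,u')\,\hat R^*(u,u')>\delta\ln^5n. \tag{8}$$

Reject $H_0$ if $\mathcal L$ is empty or has more than $N^2$ members.

*Second stage.* For each $u_0\in\mathcal L$, use the probe in which $\zeta=x$ is uniform on $\mathbb B$ and

$$V_u=Y(x)-\hat f_{\tau_{u_0}x}(\tau_ux),\qquad u\in\mathcal U,\quad\theta(u,u_0)\le h .$$

Estimate its targets with accuracy $\rho$. Accept $H_0$ if at least one of these estimates is at most $\rho\ln^6n$.

## 3. Main results

We use one of two assumptions on the noise.

**(N1)** $\mathbf E\varepsilon_1^2\le\sigma^2$, where $\sigma$ is known.

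**(N2)** $\varepsilon_1$ is Gaussian with variance $\sigma^2>0$.

In all three theorems $d\ge2$, $\beta>1$ and $L,M>0$ are fixed and known.

**Theorem 1.** *Let $\kappa=(d-1)/2$.*

*i) Under (N1), there are one-stage designs and tests with $\mathcal R_n(r_{n,\kappa}\ln^3n)\to0$.*

*ii) Under (N2), if $r_n=o(r_{n,\kappa}/\ln^2n)$, then $\liminf\mathcal R_n(r_n)\ge1$ for all one-stage designs and all tests.*

**Theorem 2.** *Under (N1), there are two-stage designs and tests with*

$$\mathcal R_n\big(n^{-2\beta/(2\beta+3)}\ln^{15}n\big)\to0 .$$

**Theorem 3.** *Assume (N2). Let $\kappa=1/2$ if $d=2$, and $\kappa=\max\{1,\,2(d-1)/(d+3)\}$ if $d\ge3$. If $r_n=o(r_{n,\kappa}/\ln^2n)$, then $\liminf\mathcal R_n(r_n)\ge1$ for all sequential designs and all tests.*

In particular, for $d=2$ and Gaussian noise, the rate of [12] reappears, up to logarithmic factors, as the minimax rate over all designs.

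## 4. Proof of the theorems

### 4.1. Upper bounds

We rely on three propositions.

**Proposition 1.** *Suppose a probe satisfies $|\Gamma|\le n^A$ and $\mathbf E(V_\gamma^2\mid\zeta)\le B^2$ for all $\gamma$. Let $B/n\le\eta\le B$. There is a schedule, fixed in advance, of at most $C_A(B/\eta)^2\ln^3n$ replicates, from which all targets are estimated within $\eta$ with probability at least $1-n^{-2}$.*

For $g\in O(d)$ put

$$[g]=\sup_w|R(gw)-R(w)| .$$

Clearly $[g^{-1}]=[g]$ and $[gg']\le[g]+[g']$.

**Proposition 2.** *Let $f\in\Sigma(L,\beta,M)$.*

*i) $[g]\le CN\|g-I\|$.*

*ii) If $f=f\circ\tau_u$, then $[\tau_u]=0$ and $R(u,v)\le\frac12R^*(u,v)$ for every unit $v\perp u$.*

*iii) For $u'\ne\pm u$, $\ |D(u)-D(u')|\le6\sqrt N\,\theta(u,u')R^*(u,u')+C\rho$.*

**Proposition 3.** *If $f\in\Sigma(L,\beta,M)$, $\sup_w|\hat R(w)-R(w)|\le\delta$ and $n\ge C$, then $|\mathcal L|\le N^2$.*

*Proof of Theorem 1, i).* A replicate takes at most $Ck$ observations, and $B\le C$ by (3). The total is at most $CN^{2\beta+\kappa}\ln^3n$, which is at most $n$ if $c_0$ is small.

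Fix $u$. The $k^2$ events $\{|\tau_ux_i-y_j|\le2h\}$ are pairwise independent, and each has probability at least $cN^{1-d}$. By the second moment method, their union has probability $\pi_0\ge c$.

The joint law of the points $\tau_ux_i,y_j$ is invariant under a common rotation, and such a rotation does not change the selected pair of indices. Hence, given that a pair exists, the selected point $sx_i$ is uniform on $\mathbb B$. By (3), the target of $V_u$ is within $C\rho$ of $\sqrt{\pi_0}\,D(u)$.

Under $H_0$, some $u\in\mathcal U$ has $D(u)\le C/n$. Under the alternative, $D(u)^2\ge r_{n,\kappa}\ln^3n$ for all $u$, and $\rho^2=o(r_{n,\kappa}\ln^3n)$. Proposition 1 completes the proof. $\square$

*Proof of Theorem 2.* For $d=2$ the claim follows from Theorem 1, so let $d\ge3$. By Lemma 1 and Proposition 1, the first stage takes at most

$$C(N/\delta)^2\ln^3n=CN^{2\beta+3}\ln^3n\le n/2$$

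observations. The second takes at most $CN^2\rho^{-2}\ln^3n=o(n)$.

Since $N/n=o(\delta)$, Proposition 2, i) shows that $\sup_w|\hat R-R|\le\delta$ with probability at least $1-n^{-2}$. In the second stage $|\tau_ux-\tau_{u_0}x|\le2h$. By (3), every second-stage estimate is therefore within $C\rho$ of the corresponding $D(u)$, except with probability $N^2n^{-2}$. We work on these two events.

Under the alternative the test rejects, because $\rho^2\ln^{12}n=o(r_{n,3}\ln^{15}n)$.

Now let $f=f\circ\tau_u$, and let $u^*\in\mathcal U$ be nearest to $u$. Then $u^*=gu$ for a rotation with $\|g-I\|\le C/n$, so $[g]=o(\delta)$. Proposition 2, ii) gives

$$[\tau_{u^*}]=[g\tau_ug^{-1}]=o(\delta),\qquad R(u^*,v)\le\tfrac12R^*(u^*,v)+o(\delta).$$

Hence $u^*$ is admissible. By Proposition 3 the test reaches the second stage.

By maximality of the list, some $u_0\in\mathcal L$ satisfies one of two conditions.

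- If $\theta(u^*,u_0)\le h$, then $u^*$ is examined, and $D(u^*)\le C/n$.
- If $\theta(u^*,u_0)\hat R^*(u^*,u_0)\le\delta\ln^5n$, then $u_0$ is examined, and Proposition 2, iii) gives $D(u_0)\le C\sqrt N\delta\ln^5n=C\rho\ln^5n$.

In either case the test accepts. $\square$

### 4.2. Lower bounds

By rescaling we may take $\sigma=1$. For the value of $\kappa$ under consideration, put

$$b=n^{-1/(2\beta+\kappa)},\qquad a=\frac{b^\beta}{\ln n},\qquad T=na^2=\frac{b^{-\kappa}}{\ln^2n}. \tag{9}$$

Then $a^2=r_{n,\kappa}/\ln^2n$.

Let $\psi$ be a smooth radial function supported in $\mathbb B$ with $\int\psi^2=1$, and put $\psi_x=b^{-d/2}\psi((\cdot-x)/b)$. With a Gaussian white noise $\xi$ on $\mathbf R^d$, define

$$Z(x)=\langle\psi_x,\xi\rangle,\qquad Z_u=(Z+Z\circ\tau_u)/\sqrt2 .$$

Inner products of functions, and the norm $\|\cdot\|_2$, refer to $L_2(\mathbf R^d)$.

Fix a smooth even function $\chi:\mathbf R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals 1 outside $[-1/2,1/2]$. An *envelope* is one of the functions

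$$e_0(x)=\chi(|x|),\qquad e_u(x)=\chi(\langle x,u\rangle).$$

Given a design, let $Q_e$ and $P_{e,u}$ be the laws of $(\omega,Y_1,\dots,Y_n)$ when $f=aeZ$ and $f=aeZ_u$, respectively.

**Proposition 4.** *With probability tending to one, uniformly in $u$ and $e\in\{e_0,e_u\}$, we have $aeZ\in\Omega_1(ca^2)$ and $aeZ_u\in\Omega_0$.*

It is thus enough to find an envelope $e$, a vector $u$ and $e'\in\{e_0,e_u\}$ such that the total variation distance between $Q_e$ and $P_{e',u}$ tends to zero.

Let $\mathcal F_t$ be generated by $\omega,Y_1,\dots,Y_t$. Let $\mu_t\in L_2(\mathbf R^d)$ be the conditional mean of $\xi$ given $\mathcal F_t$ when $f=aeZ$, and put

$$J_t(u)=a^2\sum_{s\le t}e(X_s)^2\langle\psi_{\tau_uX_s},\mu_t\rangle^2 .$$

Expectations of these quantities are taken under $Q_e$.

**Proposition 5.** *i) For every sequential design and every stopping time $\varsigma\le n$, the divergence $\mathrm{KL}(Q_e\,\|\,P_{e,u})$ on $\mathcal F_\varsigma$ is at most $\frac12\mathbf EJ_\varsigma(u)$.*

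*ii) The process $\mu_t$ is a martingale with $\mathbf E\|\mu_n\|_2^2\le T$, and*

$$\mathbf E\max_t\big(\sqrt{J_t(u)}-\sqrt{J_{t-1}(u)}\big)_+^2\le Ca^2T\ln n .$$

*iii) For a one-stage design,*

$$\mathbf EJ_n(u)\le a^4\,\mathbf E\sum_{s,t}e(X_s)^2\,\mathbb I\{|\tau_uX_s-X_t|\le2b\}.$$

**Proposition 6.** *For $1/4\le|x|\le1$, $y\in\mathbf R^d$ and $A\ge1$,*

$$\nu\{u:|\tau_ux-y|\le Ab\}\le C_A\,b^{d-1}(|x-y|+b)^{2-d}.$$

*Proof of Theorem 1, ii).* Take $e=e_u$. If $e_u(X_s)\ne0$ and $|\tau_uX_s-X_t|\le2b$, then $|X_s|\ge1/4$ and $|X_s-X_t|\ge1/4$. The law of a one-stage design does not depend on $u$. Hence Propositions 5 and 6 give

$$\int\mathrm{KL}(Q_{e_u}\|P_{e_u,u})\,\nu(du)\le CT^2b^{d-1}=C\ln^{-4}n .$$

Choose $u$ for which the integrand is at most its mean, and apply Pinsker's inequality. $\square$

*Proof of Theorem 3.* We shall use envelopes $e$ that do not depend on $u$. Partition $\mathbf R^d$ into cubes $I_j$ of side $b$ with centers $z_j$, and put $m_j=\max_t\|\mu_t\mathbb I_{I_j}\|_2^2$. Doob's inequality gives $\mathbf E\sum_jm_j\le4T$. By the Cauchy–Schwarz inequality,

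$$J^*(u):=\max_tJ_t(u)\le a^2\sum_{s\le n}\sum_je(X_s)^2\,m_j\,\mathbb I\{|\tau_uX_s-z_j|\le Cb\}. \tag{10}$$

We prove the lower bound for two values of $\kappa$, which together give the theorem.

*The value $\kappa=2(d-1)/(d+3)$.* Fix $u_0$, take $e=e_{u_0}$, and let $u$ be uniform in the cap of radius $\lambda=b^{\kappa/2}$ about $u_0$. A nonzero term of (10) has $|\langle X_s,u\rangle|\ge1/8$, hence $|X_s-z_j|\ge1/8$. By Proposition 6, the average of $\mathbf EJ_n(u)$ over the cap is at most

$$CT^2(b/\lambda)^{d-1}=CT^2b^{2\kappa}=C\ln^{-4}n .$$

So $\mathrm{KL}(Q_e\|P_{e,u})\to0$ for some $u$ in the cap.

It remains to replace $e$ by $e_u$. Given $\xi$, the functions $aeZ_u$ and $ae_uZ_u$ differ by at most $Ca\lambda\sup_{\mathbb B}|Z|$. The chain rule and convexity of the divergence, with (13) below, give

$$\mathrm{KL}(P_{e,u}\|P_{e_u,u})\le CT\lambda^2\ln n=C/\ln n .$$

Pinsker's inequality and the triangle inequality finish this case.

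*The value $\kappa=\min\{1,(d-1)/2\}$.* Take $e=e_0$. For each dyadic multiple $\ell$ of $b$, partition space into cubes $\Delta$ of side $\ell$. Let $J_{\ell,\Delta}(u)$ collect the terms of (10) with

$$X_s\in\Delta,\qquad \ell\le|X_s-z_j|+b<2\ell .$$

Only the $O(\ln n)$ scales $b\le\ell\le C$ contribute. Put $t_\Delta=a^2\#\{s:X_s\in\Delta\}$, and let $m_\Delta$ be the sum of the $m_j$ with $z_j$ within $2\ell$ of $\Delta$. Proposition 6 gives

$$\int J_{\ell,\Delta}\,d\nu\le Ct_\Delta m_\Delta\,b^{d-1}\ell^{2-d}.$$

Moreover, $J_{\ell,\Delta}$ vanishes identically unless $\Delta$ contains a point $x$ with $|x|\ge1/4$. In that case it vanishes unless $|\langle x,u\rangle|\le C\ell$, which holds on a set of measure at most $C\ell$. The geometric mean of the two resulting bounds yields

$$\int\min(1,J_{\ell,\Delta})\,d\nu\le C\sqrt{t_\Delta m_\Delta}\;b\,(b/\ell)^{(d-3)/2}\le Cb^\kappa\sqrt{t_\Delta m_\Delta}.$$

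At each scale $\sum_\Delta t_\Delta=T$ and $\mathbf E\sum_\Delta m_\Delta\le CT$. Summing over cubes by the Cauchy–Schwarz inequality, and then over scales, we get

$$\int\mathbf E\min(1,J^*(u))\,\nu(du)\le CTb^\kappa\ln n=C/\ln n .$$

Fix $u$ for which the integrand is at most $C/\ln n$. Let $\varsigma$ be the first $t$ with $J_t(u)>(\ln n)^{-1/2}$, or $n$ if there is none. Then $Q_e\{\varsigma<n\}\to0$. By Proposition 5, ii),

$$\mathbf EJ_\varsigma(u)\le2(\ln n)^{-1/2}+Ca^2T\ln n\to0,$$

since $2\beta>\kappa$. So the total variation distance between $Q_e$ and $P_{e,u}$ on $\mathcal F_\varsigma$ tends to zero. On $\mathcal F_n$ it is larger by at most $Q_e\{\varsigma<n\}$. $\square$

## 5. Appendix

### 5.1. Preliminary results

We use three published results.

**(A)** M. Riesz's formula [15, Chapter X, §3]. There are numbers $c_k,t_k$ with $\sum_k|c_k|=N$ such that $P'(\varphi)=\sum_kc_kP(\varphi+t_k)$ for every trigonometric polynomial $P$ of degree at most $N$.

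**(B)** Lowenthal's theorem [13]. If two axes in $\mathbf R^3$ make an angle $\phi\in(0,\pi/2]$, then every rotation is a product of at most $\pi/\phi+2$ rotations about these axes.

**(C)** The Solovay–Kitaev theorem [6], transferred from $SU(2)$ to $SO(3)$. There are absolute constants $\eta_0,C$ with the following property. If $\mathcal G$ is an $\eta_0$-net of $SO(3)$ closed under inversion, and $n\ge3$, then every rotation is within $1/n$ of a product of at most $C\ln^4n$ elements of $\mathcal G$.

**Lemma 1.** *For $f\in\Sigma(L,\beta,M)$ we have $\|F-f\|_\infty\le C\rho$. Under (N1), there is a probe using one observation per replicate, with $B\le CN$, whose targets are the numbers $R(w)$.*

*Proof.* By Jackson's theorem, $f$ is uniformly within $CN^{-\beta}$ of a polynomial of degree at most $N/2$. Applying (4) on each sphere gives the first claim.

For $w=(u,v)$ put $A_wx=\langle x,v\rangle u-\langle x,u\rangle v$. Then

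$$\partial_wF(x)=\int K'(\langle\bar x,y\rangle)\,\langle A_w\bar x,y\rangle\,f(|x|y)\,\nu(dy).$$

Since $A_w\bar x\perp\bar x$ and $|A_w\bar x|\le1$, the kernel in this integral is bounded in absolute value by

$$G_x(y)=|K'(\langle\bar x,y\rangle)|\sqrt{1-\langle\bar x,y\rangle^2}.$$

This is the length of the spherical gradient of $y\mapsto K(\langle\bar x,y\rangle)$. It is at most the sum of the absolute angular derivatives in the coordinate planes. By (A) and (4), $G:=\int G_x\,d\nu\le CN$.

Take $\zeta=x$ uniform on $\mathbb B$. In a replicate, draw $y$ with density $G_x/G$, observe $Y$ at $|x|y$, and return

$$V_w=\mathbb I_{\{|\varphi(x)|\le h\}}\,\frac{G\,K'(\langle\bar x,y\rangle)\,\langle A_w\bar x,y\rangle}{G_x(y)}\,Y .$$

The same observation serves all $w$. We have $\mathbf E(V_w\mid x)=\mathbb I_{\{|\varphi(x)|\le h\}}\partial_wF(x)$ and $\mathbf E(V_w^2\mid x)\le G^2(M^2+\sigma^2)$. $\square$

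**Lemma 2.** *There are absolute constants $\alpha_0\in(0,1)$ and $C$ with the following property. Let $0<\alpha\le\alpha_0$. Let $g_1,g_2\in SO(3)$ be rotations through angles in $[\alpha/20,2\alpha]$, whose axes make an angle at least $1/40$. Then every rotation is within $1/n$ of a word of length at most $C\alpha^{-1}\ln^4n$ in $g_1^{\pm1},g_2^{\pm1}$.*

*Proof.* By (B), every rotation is a product of at most 128 rotations about the two axes. Each factor is within $\alpha$ of a power $g_i^k$ with $|k|\le C/\alpha$. Hence the words of length at most $C/\alpha$ form a $128\alpha$-net closed under inversion. Choose $\alpha_0\le\eta_0/128$ and apply (C). $\square$

### 5.2. Proof of Proposition 1

By scaling let $B=1$. The schedule will not depend on $\gamma$, so we omit this index. Put $g=\mathbf E(V\mid\zeta)$ and $S=(\mathbf Eg^2)^{1/2}$. Let $\eta_1=c\eta$ with $c$ small, let $s_j=2^{-j}$, and choose $q$ with $s_q\le\eta_1<2s_q$.

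Given $\zeta$, call the mean of $4^j$ replicates a *$j$-mean*. Let $\tilde g_j$ be the median of $O(\ln n)$ independent $j$-means. By the inequalities of Chebyshev and Hoeffding, we can ensure that

$$\mathbf P\{|\tilde g_j-g|>2s_j\mid\zeta\}\le\eta_1^4. \tag{11}$$

Put $I_j=\mathbb I\{|\tilde g_j|>4s_j\}$ and $I_{-1}=0$. With two further $j$-means $\bar V_j,\bar V_j'$, define

$$W_j=\bar V_j\bar V_j'\,(I_j-I_{j-1}),\qquad j=0,\dots,q,$$

where all factors use the same $\zeta$ and separate replicates.

The means telescope: $\sum_j\mathbf EW_j=\mathbf Eg^2I_q$. By (11), this differs from $S^2$ by at most $36s_q^2+\eta_1^4\le37\eta_1^2$.

If both medians are accurate, $I_j\ne I_{j-1}$ is possible only on the event $E_j=\{2s_j<|g|\le12s_j\}$. Therefore

$$\mathbf EW_j^2\le\mathbf E(g^2+s_j^2)^2\mathbb I_{E_j}+8\eta_1^4\le Cs_j^2\,\mathbf Eg^2\mathbb I_{E_j}+8\eta_1^4 .$$

Average $\lceil s_j^2/\eta_1^2\rceil$ independent copies of $W_j$, each with a new $\zeta$, and let $W$ be the sum of these averages over $j$. At most three of the events $E_j$ occur together, so $\operatorname{Var}W\le C\eta_1^2(S^2+\eta_1^2)$.

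With probability at least $3/4$ we then have $|W-S^2|\le C\eta_1(S+\eta_1)$. This implies $|\sqrt{W_+}-S|\le C\eta_1\le\eta$. The median of $O_A(\ln n)$ independent copies of $\sqrt{W_+}$ has the required accuracy for all $\gamma$ simultaneously.

Each level uses $O(\eta^{-2}\ln n)$ replicates. There are $O(\ln n)$ levels and $O_A(\ln n)$ repetitions. $\square$

### 5.3. Proof of Proposition 2

The map $f\mapsto F$ commutes with $O(d)$ and is bounded in the uniform norm. For every frame, $F$ is a trigonometric polynomial of degree at most $N$ in $\varphi$. Also, $R(gw)$ is the quantity (5) computed for $F\circ g$.

i) By (A) and the Lipschitz property of $f$,

$$|R(gw)-R(w)|\le\|\partial_w(F\circ g-F)\|\le N\|F\circ g-F\|\le CN\|g-I\| .$$

ii) Here $F=F\circ\tau_u$, so $[\tau_u]=0$. For $w=(u,v)$ the function $F$ is even in $\varphi$, so $\partial_wF$ vanishes at $\varphi=0$. A smooth function $P$ with $P(0)=0$ satisfies $\int_{-h}^hP^2\le h^2\int_{-h}^h(P')^2$. Integrate this over the other coordinates and apply (A) to $\partial_wF$. The shifted wedges belong to other frames of the same plane, and hence

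$$R(u,v)\le h\,\big\|\mathbb I_{\{|\varphi|\le h\}}\partial_w^2F\big\|\le hN\,R^*(u,v)=\tfrac12R^*(u,v).$$

iii) Let $w$ be a frame of the plane of $u,u'$. At most $9N$ wedges cover the ball, so $\|\partial_wF\|\le3\sqrt NR^*(u,u')$. The map $\tau_u\tau_{u'}$ rotates this plane through $2\theta(u,u')$. Thus

$$\|F\circ\tau_u-F\circ\tau_{u'}\|\le2\theta(u,u')\|\partial_wF\|\le6\sqrt N\,\theta(u,u')R^*(u,u').$$

The triangle inequality and Lemma 1 give the claim. $\square$

### 5.4. Proof of Proposition 3

By (6) and (7), every admissible $u$ satisfies

$$[\tau_u]\le5\delta,\qquad R(u,v)\le\tfrac12R^*(u,v)+5\delta\quad(v\perp u). \tag{12}$$

*The list contains no small triangle of good shape.* Suppose that $u_1,u_2,u_3\in\mathcal L$ satisfy

$$\alpha:=\theta(u_1,u_2)\le\alpha_0,\qquad\alpha/40\le\theta(u_1,u_3)\le\alpha,$$

and that the planes spanned by $u_1,u_2$ and by $u_1,u_3$ make an angle at least $1/40$. Let $E$ be the span of the three vectors, and let $SO(E)$ act trivially on $E^\perp$.

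The rotations $g_1=\tau_{u_1}\tau_{u_2}$ and $g_2=\tau_{u_1}\tau_{u_3}$ lie in $SO(E)$. They satisfy the assumptions of Lemma 2, and $[g_i]\le10\delta$. Subadditivity and Proposition 2, i) give

$$\sup_{g\in SO(E)}[g]\le C\delta\alpha^{-1}\ln^4n+CN/n\le C\delta\alpha^{-1}\ln^4n .$$

Let $(u_1,v)$ be a frame of the plane of $u_1,u_2$. The group $SO(E)$ is transitive on the frames of $E$. Together with (12), this gives

$$R^*(u_1,u_2)\le R(u_1,v)+C\delta\alpha^{-1}\ln^4n\le\tfrac12R^*(u_1,u_2)+C\delta\alpha^{-1}\ln^4n .$$

Hence $\alpha\hat R^*(u_1,u_2)\le C\delta\ln^4n$, which contradicts (8) for large $n$.

*Counting.* Partition $\mathbb S$ into at most $C$ sets of spherical diameter at most $\alpha_0$. On each of them $\theta$ is the spherical distance. Consider any subset of $\mathcal L$ with diameter $\alpha\in(0,\alpha_0]$, attained at $u_1,u_2$.

By the first step, each of its points is either within $\alpha/40$ of $u_1$, or is seen from $u_1$ at an angle less than $1/40$ to the great circle through $u_1,u_2$. In both cases it is within $\alpha/40$ of the arc of this circle of length $2\alpha$ centered at $u_1$. Place 41 points on this arc with spacing $\alpha/20$. The balls of radius $\alpha/20$ about them cover the subset, which therefore splits into at most 41 parts of diameter at most $\alpha/10$.

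After $\lceil\log_{10}(1/h)\rceil$ such steps, every part has diameter at most $h$. By (8) it has at most one member. So $|\mathcal L|\le CN^{\log_{10}41}\le N^2$ for large $n$. $\square$

### 5.5. Proof of Proposition 4

The field $Z(b\,\cdot)$ is a fixed smooth stationary Gaussian field. The usual entropy bound for Gaussian suprema gives

$$\mathbf E\sup_{\mathbb B}|\partial^kZ|^2\le Cb^{-2|k|}\ln n,\qquad|k|\le p+1. \tag{13}$$

By interpolation, the Hölder norms of order $\beta$ of $aeZ$ and $aeZ_u$ are $O_P(ab^{-\beta}\sqrt{\ln n})=o_P(1)$. So both functions lie in $\Sigma(L,\beta,M)$ with probability tending to one. The second is invariant under $\tau_u$.

Now let $f=aeZ$ and fix $v\in\mathbb S$. The variables $Z(x)$ and $Z(\tau_vx)$ are independent unless $|\langle x,v\rangle|\le b$. Hence

$$\mathbf ED(v)^2\ge a^2(2\|e\|^2-Cb)\ge ca^2 .$$

By Young's inequality, $D(v)$ is a seminorm of $\xi$ with Lipschitz constant at most $Cab^{d/2}$. Gaussian concentration gives $D(v)\ge ca$, with a smaller $c$, except with probability $\exp(-cb^{-d})$. Take a union bound over $v\in\mathcal U$. The bound extends to all $v$ because $f$ is Lipschitz and $1/n=o(a)$. $\square$

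### 5.6. Proof of Proposition 5

Put $q_s=ae(X_s)\psi_{X_s}$. Let $\Phi_t:\mathbf R^t\to L_2(\mathbf R^d)$ have columns $q_1,\dots,q_t$. Let $U$ be composition with $\tau_u$. It is a self-adjoint isometry, and $U\psi_x=\psi_{\tau_ux}$. Define

$$S_0=I+\Phi_t^*\Phi_t,\qquad E_t=\Phi_t^*U\Phi_t,\qquad S_1=S_0+E_t,\qquad H_t=\Phi_tS_0^{-1}\Phi_t^* .$$

Since $I+U\ge0$, we have $S_1\ge I$. With $Y=(Y_1,\dots,Y_t)$,

$$\mu_t=\Phi_tS_0^{-1}Y,\qquad J_t(u)=|\Phi_t^*U\mu_t|^2 .$$

Under $Q_e$, the usual Gaussian updating formulas are

$$\mu_t=\mu_{t-1}+k_t\eta_t,\qquad H_t=H_{t-1}+k_t\otimes k_t,\qquad k_t=\frac{(I-H_{t-1})q_t}{\sqrt{1+\langle q_t,(I-H_{t-1})q_t\rangle}}. \tag{14}$$

Here $k_t$ is $\mathcal F_{t-1}$-measurable with $\|k_t\|_2\le a$, and the innovation $\eta_t$ is standard normal given $\mathcal F_{t-1}$. In particular, $\langle\mu_t,U\mu_t\rangle-\operatorname{tr}(H_tU)$ is a centered martingale.

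i) Given $\omega$ and a value of $Y$, the design points are determined. Integrating over $\xi$ shows that the likelihood ratio $\Lambda_t=dP_{e,u}/dQ_e$ on $\mathcal F_t$ is the ratio of the densities of $N(0,S_1)$ and $N(0,S_0)$ at $Y$. We use

$$\ln\det(S_0^{-1}S_1)\le\operatorname{tr}(S_0^{-1}E_t)=\operatorname{tr}(H_tU),$$

$$S_1^{-1}-S_0^{-1}=-S_0^{-1}E_tS_0^{-1}+S_0^{-1}E_tS_1^{-1}E_tS_0^{-1}.$$

Since $S_1\ge I$ and $E_tS_0^{-1}Y=\Phi_t^*U\mu_t$, it follows that

$$-2\ln\Lambda_t\le\operatorname{tr}(H_tU)-\langle\mu_t,U\mu_t\rangle+J_t(u).$$

Take expectations at the time $\varsigma$.

ii) The first two claims follow from (14). Since $\Phi_t$ has operator norm at most $\sqrt T$,

$$\sqrt{J_t(u)}\le\sqrt{J_{t-1}(u)}+a\|\mu_{t-1}\|_2+a\sqrt T\,|\eta_t| .$$

Now use Doob's inequality and $\mathbf E\max_t\eta_t^2\le C\ln n$.

iii) Given a one-stage design, $\mu_n$ is centered Gaussian with covariance $H_n\le\Phi_n\Phi_n^*$. The conditional mean of $J_n(u)$ is therefore at most $\sum_{s,t}\langle Uq_s,q_t\rangle^2$. Each term is at most $a^4e(X_s)^2$ and vanishes unless $|\tau_uX_s-X_t|\le2b$. $\square$

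### 5.7. Proof of Proposition 6

Put $\ell=|x-y|$. The condition on $u$ reads

$$|2\langle x,u\rangle u-(x-y)|\le Ab .$$

If $\ell\le2Ab$, it confines $u$ to a band of measure at most $C_Ab$, as required.

Otherwise $u$ lies within $C_Ab/\ell$ of $\pm(x-y)/\ell$. For $\ell\ge1/8$ this already gives the bound. For $2Ab<\ell<1/8$, we also have $\big|2|\langle x,u\rangle|-\ell\big|\le Ab$. Take $x/|x|$ as a pole. The latitude of $u$ is then at most $\pi/6$ in absolute value and lies in two intervals of length at most $C_Ab$. The other $d-2$ angular coordinates lie in two sets of diameter at most $C_Ab/\ell$. So the measure is at most $C_Ab(b/\ell)^{d-2}$. $\square$
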